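\documentclass[oneside,a4paper,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\parskip5pt
\title{An entropy inequality for random subsamples of dependent data, with applications to nonparametric estimation in ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Consider $n$ observations whose conditional laws given the past have densities with respect to a probability $\mu$, and draw $k<n$ of them at random. We prove that the relative entropy of this subsample with respect to an i.i.d.\ sample from $\mu$ is at most $3kS_n/(n-k)$, where $S_n$ is an explicit second moment of the conditional densities and of their sum. No mixing, Markov or stationarity assumption is made. For stationary ergodic data, the variance condition used by Rosa and Nogueira (\cite{RN}) for gamma kernel estimators keeps $S_n$ bounded, provided that the regressors are restricted to a compact set where their density is bounded below and that the conditional law of the response depends only on the regressor. In that case, once any fixed proportion of the data is discarded at random, every estimator converges in probability at its i.i.d.\ rate. If $S_n=O(n^\gamma)$, $0<\gamma<1$, subsamples of size $o(n^{1-\gamma/2})$ are asymptotically mixtures of i.i.d.\ samples. Examples show that this exponent is optimal and that the discarding cannot be avoided.

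\section{Introduction}

Nonparametric estimators computed from a time series often behave as if the observations were independent. A general setting for this phenomenon goes back to Gy\"orfi (\cite{Gy}), who replaced mixing conditions by ergodicity and the existence of a conditional density given the past. It was developed by La\"{\i}b and Louani (\cite{LL}) and Chaubey et al.\ (\cite{CLS}), among others. In this setting, Rosa and Nogueira (\cite{RN}) studied the density and regression estimators built on the gamma kernel of Chen (\cite{Ch}). Assuming that the sum of the first $n$ conditional densities has variance $O(n)$, they found the same normal limits as Shi and Song (\cite{SS}) had found for i.i.d.\ data.

Results of this kind are proved for one estimator at a time, by martingale arguments that use its explicit form. The question behind them is whether the hypotheses make \emph{the sample itself} resemble an i.i.d.\ sample, so that the i.i.d.\ theory of any procedure applies.

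Comparisons between samples are known under structural assumptions. Neumann (\cite{Ne}) coupled an absolutely regular sample with an i.i.d.\ one so that their kernel estimators are close. De Bernardini et al.\ (\cite{BGP}) bounded the total variation distance between the unordered samples for Markov chains whose transition density, relative to the invariant law, is H\"older continuous and uniformly within $\varepsilon<1$ of $1$. Han and Niles-Weed (\cite{HN}) treated independent observations with different laws. Bai and Hsing (\cite{BH}) and Jiao et al.\ (\cite{JWX}) treated independent pairs, and in the latter work subsampling removes a condition on the maximal correlation. Subsampling also reduces adaptive contamination to oblivious contamination, with a polynomial loss in sample size (Blanc and Valiant (\cite{BV})). For general adapted sequences, the classical Poisson approximations (cf.\ Brown (\cite{Br})) involve an $L^1$ distance between compensators, which typically diverges in our setting.

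We answer the question by an inequality that holds for all adapted sequences having conditional densities, with constants that do not depend on the state space. Under the variance condition of \cite{RN}, the complete unordered sample may be asymptotically singular to an i.i.d.\ one. However, on a compact set where the density is bounded below, a random subsample containing any fixed proportion $p<1$ of the observations has \emph{bounded} relative entropy with respect to an i.i.d.\ sample. For regression data this requires the conditional law of the response to depend only on the regressor. The same inequality gives rates under long memory, and a finite de Finetti theorem with an optimal exponent.

The proof starts from the Poisson embedding used by Neumann (\cite{Ne}) and Popov and Teixeira (\cite{PT}). Its new ingredient is inequality (\ref{harnack}) below, for the random deletion of points from an adaptively explored Poisson process. That inequality plays the role which the Harnack inequality of Wang (\cite{Wa}) plays for diffusions (see also Bobkov et al.\ (\cite{BGL})).

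Section 2 fixes the notation and the assumptions. Section 3 states and discusses the results. Section 4 contains the proofs, followed by the auxiliary lemmas.

\section{Assumptions and notations}

We write $H(\cdot\,|\,\cdot)$ for relative entropy, $d(P,Q)=\sup_B|P(B)-Q(B)|$ for the total variation distance and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\noindent{\bf The general setting.} Let $\mu$ be a probability on a standard Borel space $\mathcal Z$, and let $Z_1,\dots,Z_n$ be $\mathcal Z$-valued and adapted to a filtration $(\F_t)$. The only assumption is the following.
\begin{enumerate}
\item[(A0)] The conditional law of $Z_t$ given $\F_{t-1}$ has a density $g_t$ with respect to $\mu$.
\end{enumerate}
Let $\tau$ be a uniform random permutation of $\{1,\dots,n\}$, independent of the data. We denote by $Q_{n,k}$ the law of the random subsample $(Z_{\tau(1)},\dots,Z_{\tau(k)})$, and put $H_{n,k}=H(Q_{n,k}\,|\,\mu^k)$. For measurable $W\subset\mathcal Z$, let
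$$S_n(W)=\frac1n\int_W\Big\{\Big\|\sum_{t=1}^n\big(g_t(z)-1\big)\Big\|_2^2+\sum_{t=1}^n\|g_t(z)\|_2^2\Big\}\,\mu(dz),\qquad S_n=S_n(\mathcal Z).$$
To cover densities that are not square integrable, let $\phi(x)=x\log x-x+1$ and
$$I_n=n\,E\int\phi\Big(\frac1n\sum_{t=1}^n\xi_tg_t\Big)d\mu,\qquad M_n=\min(3S_n,\,12I_n),$$
where the $\xi_t$ are i.i.d.\ standard exponential variables, independent of the $g_t$.

\noindent{\bf The ergodic setting.} Let $\{(X_t,Y_t),\,t\in\Z\}$ be a strictly stationary ergodic process in $[0,+\infty[^2$, with $X_t$ having density $f$. Take $\F_t=\sigma\{(X_s,Y_s),\,s\le t\}$ and fix a Borel set $\Delta\subset\{f>0\}$. We put $Z_t=(X_t,Y_t)$ if $X_t\in\Delta$, and $Z_t=\partial$, an extra point, otherwise. Here $\mu$ is the law of $Z_1$. The choice $\Delta=\{f>0\}$ retains all the data. We shall use the following conditions.
\begin{enumerate}
\item[(A1)] $X_t$ has a conditional density $f^{\F_{t-1}}$ given $\F_{t-1}$.
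\item[(A2)] The conditional law of $Y_t$ given $X_t$ and $\F_{t-1}$ depends only on $X_t$.
\item[(A3)] $E\int_\Delta f^{\F_0}(x)\log^+\big(f^{\F_0}(x)/f(x)\big)\,dx<+\infty$.
\item[(A4)] $\Delta$ is compact, $\inf_\Delta f>0$ and, for some $C$ and all $n\ge1$,
$$\sup_{x\in\Delta}\Big\|\sum_{t=1}^nf^{\F_{t-1}}(x)-nf(x)\Big\|_2^2\le Cn.$$
\end{enumerate}
Conditions (A1) and (A2) imply (A0), with
\begin{equation}\label{gt}
g_t(x,y)=\frac{f^{\F_{t-1}}(x)}{f(x)},\qquad g_t(\partial)=\frac{P(X_t\notin\Delta\,|\,\F_{t-1})}{P(X_t\notin\Delta)}.
\end{equation}
The point $\partial$ is omitted when it has probability zero.

\section{Main results}

\subsection{Comparison with independent samples}

\begin{theorem}\label{main}
Assume (A0) and let $1\le k<n$.
\begin{enumerate}
\item[a)] We have
$$H(Q_{n,k}\,|\,\mu^k)\ \le\ \frac{k}{n-k}\,M_n\ \le\ \frac{3k}{n-k}\,S_n .$$
\item[b)] For measurable $W\subset\mathcal Z$, let $Q^W_{n,k}$ and $P^W_k$ be the laws, under $Q_{n,k}$ and $\mu^k$, of the point measure formed by the observations that fall in $W$. Then
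$$d\big(Q^W_{n,k},P^W_k\big)\le\Big(\frac{3k\,S_n(W)}{2(n-k)}\Big)^{1/2}+\mu(W)+\frac2n\sum_{t=1}^nP(Z_t\in W).$$
\end{enumerate}
\end{theorem}

On a general space, $Q_{n,k}$ is close to a mixture of i.i.d.\ laws when $k=o(\sqrt n)$, and no more can be said without assumptions (Diaconis and Freedman (\cite{DF})). The next result replaces $\sqrt n$ by $n/\sqrt{M_n}$.

\begin{theorem}\label{finetti}
Assume (A0) and let $1\le k\le n/3$. There is a random probability $\nu$ on $\mathcal Z$ such that
$$H\big(Q_{n,k}\,|\,E(\nu^k)\big)\le\frac{60\,k^2M_n}{n^2}\qquad\text{and}\qquad E\,H(\nu\,|\,\mu)\le\frac{6M_n}{n}.$$
\end{theorem}

\subsection{Estimation in ergodic processes}

In the next theorem the events $B_n$ and the statistics $L_n\ge0$ are arbitrary. One may think of $L_n$ as the loss of an estimator computed from the subsample.

\begin{theorem}\label{transfer}
In the ergodic setting, assume (A1) and (A2), and let $k/n\to p\in\,]0,1[$.
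\begin{enumerate}
\item[a)] Under (A3), $M_n=o(n)$. If, in addition, $\mu^k(B_n)=O(e^{-cn})$ for some $c>0$, then $Q_{n,k}(B_n)\to0$.
\item[b)] Assume (A3), and that $\mu^k(L_n>r)\le Ce^{-cnr^2}$ for all $r\ge r_n\ge0$, with constants $c,C>0$. Then, under $Q_{n,k}$,
$$L_n=O_P\big(r_n+\sqrt{(1+M_n)/n}\,\big).$$
\item[c)] Under (A4), $S_n$ and $H_{n,k}$ are bounded, and $\mu^k(B_n)\to0$ implies $Q_{n,k}(B_n)\to0$. Thus every relation $L_n=o_P(r_n)$ or $L_n=O_P(r_n)$ that holds under $\mu^k$ also holds under $Q_{n,k}$.
\end{enumerate}
\end{theorem}

For local statistics the whole distribution is preserved, and the proportion discarded may tend to zero. For bounds on sums nothing has to be discarded.

\begin{theorem}\label{local}
In the ergodic setting, assume (A1), (A2) and (A4).
\begin{enumerate}
\item[a)] Let $W_n=\Delta_n\times[0,+\infty[$, where $\Delta_n\subset\Delta$ and $\eta_n=P(X_1\in\Delta_n)\to0$. If $k<n$ and $k\eta_n/(n-k)\to0$, then $d\big(Q^{W_n}_{n,k},P^{W_n}_k\big)\to0$.
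\item[b)] Let $\mathcal C_n$ be countable classes of $\mu$-integrable functions with mean zero. Let $Z_1^*,Z_2^*,\dots$ be i.i.d.\ with law $\mu$, and suppose that $\rho_n=E\sup_{\varphi\in\mathcal C_n}|\sum_{t=1}^n\varphi(Z^*_t)|$ is positive and finite. Then
$$\sup_{\varphi\in\mathcal C_n}\Big|\sum_{t=1}^n\varphi(Z_t)\Big|=O_P(\rho_n).$$
\end{enumerate}
\end{theorem}

\subsection{Optimality}

The three parts of the last theorem concern, respectively, the restriction $p<1$ in Theorem \ref{transfer}, the range of $k$ in Theorem \ref{finetti} and the denominator $n-k$ in Theorem \ref{main}.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[a)] There is a stationary ergodic process satisfying (A1), (A2) and (A4), with continuous and uniformly bounded conditional densities, such that $d(Q_{n,k},\mu^k)\to1$ whenever $k/n\to1$.
\item[b)] For every $\gamma\in\,]0,1[$ there is a stationary ergodic process satisfying (A1) and (A2), with continuous conditional densities bounded by $2f$, which has the following properties for $\Delta=\{f>0\}$. We have $S_n=O(n^\gamma)$ and, if $k/n^{1-\gamma/2}\to+\infty$, then $\inf_\nu d(Q_{n,k},E(\nu^k))\to1$, the infimum being over all random probabilities.
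\item[c)] There are constants $c,C>0$ and $p_0<1$ such that, for every $p\in[p_0,1[$, some triangular array satisfying (A0) has $\limsup S_n\le C$ and $\liminf H_{n,\lfloor pn\rfloor}\ge c/(1-p)$.
\end{enumerate}
\end{theorem}

\subsection{Comments on the assumptions}

Condition (A1) is hypothesis (H1) of \cite{RN} without its continuity requirement. The variance bound in (A4) is their (H8), restricted to $\Delta$. As they observe, it follows from the predictive dependence condition of Wu (\cite{Wu}).

Condition (A2) is stronger than their (H4) and (H6)(i), which involve only two conditional moments. It is void for density estimation. It can also be dispensed with by taking for $g_t$ the conditional density of the pair in Theorem \ref{main}. As in \cite{RN}, (A1) excludes $Y_t=X_{t+1}$. In that case Theorem \ref{main} can be applied to every second pair.

Condition (A3) involves no rate of dependence. Tail bounds of the type required in Theorem \ref{transfer} b) are available, for instance, for sieve maximum likelihood estimators (Wong and Shen (\cite{WS})). The conclusion has the form ``i.i.d.\ rate plus a memory term'' that Hall and Hart (\cite{HH}) found for kernel density estimators of linear processes.

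As an example on the whole half-line, let $\log X_t$ be a standard stationary Gaussian process with prediction error variance $\sigma^2>0$, and let $c_t$ be the autocovariances of its one-step predictor. Mehler's formula gives $E\int g_0g_t\,d\mu=1/(1-c_t)$, so that $S_n\le\sigma^{-2}(1+\sum_{|t|<n}|c_t|)$.

Theorem \ref{local} a) can be applied both to a subsample of size $n-o(n)$ and to its complement. The data in a shrinking window are therefore the union of two parts, each asymptotically i.i.d., the second of which has negligible relative size. The gamma kernel is exponentially small outside a slowly shrinking window, and this explains why the variances in \cite{RN} are those of \cite{SS}.

Our statistical conclusions hold in probability or in distribution, and concern statistics that do not use the time labels. We make no claim about almost sure convergence.

\section{Appendix}

For a finite measure $\lambda$ we write $\lambda(u)=\int u\,d\lambda$, and $\Poi_\lambda$ for the law of the Poisson process with intensity $\lambda$. The letter $C$ denotes a constant which may change from line to line. We shall use the standard inequality
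\begin{equation}\label{fano}
Q(B)\,\log\frac1{P(B)}\ \le\ H(Q\,|\,P)+\log2,
\end{equation}
obtained by restricting both measures to the partition $\{B,B^c\}$.

\subsection{Proofs of main results}

\subsubsection{Proof of Theorem \ref{main}}

Fix $W$ and $p\in\,]0,1[$, and put
$$\lambda=n\,\mu(\cdot\cap W),\qquad\varepsilon=\frac{1-p}{3p},\qquad b=1+\varepsilon,\qquad w(h)=\frac{\varepsilon^2}{(h-1)^2}\quad(h>b).$$
Then $b+2\varepsilon=1/p$ and $\int_b^\infty w(h)\,dh=\varepsilon$. Let $N$ be the point measure formed by the $Z_t$ that lie in $W$. Let $N_p$ be obtained by keeping each of its points independently with probability $p$.

We use the Poisson process $\Pi$, the function $a$ and the $\sigma$-field $\HH$ of Lemma \ref{embed}. Let $\Pi^-$ and $\Pi^+$ be the restrictions of $\Pi$ to $W\times\,]0,b]$ and $W\times\,]b,+\infty[$. Let $O$ be the finite set of points $(z,h)\in\Pi^+$ with $h\le a(z)$. Define
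$$\delta=\min(a,b)-1,\qquad V=\frac{\lambda(\delta^2)}{\varepsilon}+\sum_{(z,h)\in O}\log\Big(1+\frac1{w(h)}\Big).$$
The objects $O$, $\delta$ and $V$ are $\HH$-measurable.

\noindent{\it Step 1.} We show that every bounded measurable function $\Phi$ of a point measure satisfies
\begin{equation}\label{harnack}
E\Big[e^{-V}\big\{E(\Phi(N_p)\,|\,\HH)\big\}^2\Big]\ \le\ \int\Phi^2\,d\Poi_{p\lambda}.
\end{equation}
For measurable $u:W\to\,]-p,0]$ and a finite point measure $\zeta$, put
$$e_u(\zeta)=e^{-\lambda(u)}\prod_{z\in\zeta}\Big(1+\frac{u(z)}p\Big),\qquad G(u)=e^{-b\lambda(u)}\prod_{(z,h)\in\Pi^-}\big(1+u(z)\big),$$
points being counted with multiplicity. The formula for the generating functional of a Poisson process gives
\begin{equation}\label{gram}
\int e_ue_v\,d\Poi_{p\lambda}=e^{\lambda(uv)/p},\qquad E\big(G(u)G(v)\big)=e^{b\lambda(uv)}.
\end{equation}
Given $\HH$, the part of $\Pi^-$ above the graph of $a$ is still Poisson. Hence
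$$E(G(u)\,|\,\HH)=e^{-\lambda((1+\delta)u)}\prod_{(z,h)\in\Pi^-,\ h\le a(z)}\big(1+u(z)\big).$$
For finite $J\subset\Pi^+$, write $u^J=\prod_{(z,h)\in J}u(z)$ and $w^J=\prod_{(z,h)\in J}w(h)$. The points of $N$ are those appearing in the last display together with those of $O$. Therefore
\begin{equation}\label{repr}
E(e_u(N_p)\,|\,\HH)=e^{-\lambda(u)}\prod_{z\in N}\big(1+u(z)\big)=E\Big(\sum_{J\subset O}G(u)\,u^J\,e^{\lambda(\delta u)}\,\Big|\,\HH\Big).
\end{equation}

Now let $\Phi=\sum_ic_ie_{u_i}$ be a finite linear combination, and put
$$\Theta(J)=\sum_{i,j}c_ic_j\,G(u_i)G(u_j)\,u_i^Ju_j^J\,e^{\varepsilon\lambda(u_iu_j)}.$$
By Lemma \ref{kernel}, $\Theta(J)\ge0$ and
$$\Big|\sum_ic_iG(u_i)u_i^Je^{\lambda(\delta u_i)}\Big|\le e^{\lambda(\delta^2)/(2\varepsilon)}\,\Theta(J)^{1/2}.$$
We insert this bound in (\ref{repr}) and apply the Cauchy--Schwarz inequality with weights $w^J$. Since $\sum_{J\subset O}1/w^J=\prod_{(z,h)\in O}(1+1/w(h))$, we obtain
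$$\big\{E(\Phi(N_p)\,|\,\HH)\big\}^2\le e^{V}\,E\Big(\sum_{J\subset O}w^J\Theta(J)\,\Big|\,\HH\Big).$$
The terms are nonnegative, so the sum may be extended to all finite subsets of $\Pi^+$. The extended sum no longer depends on $a$. Thus the left-hand side of (\ref{harnack}) is at most
$$\sum_{i,j}c_ic_j\,e^{\varepsilon\lambda(u_iu_j)}\,E\Big[G(u_i)G(u_j)\prod_{(z,h)\in\Pi^+}\big(1+w(h)u_i(z)u_j(z)\big)\Big].$$
The product has expectation $e^{\varepsilon\lambda(u_iu_j)}$ and is independent of $\Pi^-$. By (\ref{gram}), the last expression equals
$$\sum_{i,j}c_ic_j\,e^{(b+2\varepsilon)\lambda(u_iu_j)}=\int\Phi^2\,d\Poi_{p\lambda}.$$

The linear combinations of the $e_u$ form an algebra of bounded functions, which contains the constants and generates the $\sigma$-field on point measures. It is therefore dense in $L^2$ of the sum of $\Poi_{p\lambda}$ and the law of $N_p$. As $V\ge0$, both sides of (\ref{harnack}) are continuous for that norm. This proves (\ref{harnack}).

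\noindent{\it Step 2.} Take $\Phi=e^{\varphi/2}$, with $\varphi$ bounded. Applying Jensen's inequality first conditionally and then unconditionally, we get
$$\exp\big(E\varphi(N_p)-EV\big)\le\int e^\varphi\,d\Poi_{p\lambda}.$$
Let $K(p)$ be the relative entropy of the law of $N_p$ with respect to $\Poi_{p\lambda}$. The Donsker--Varadhan variational formula and Lemma \ref{embed} c) give $K(p)\le EV=E\lambda(\psi(a))$, where
$$\psi(x)=\frac{(\min(x,b)-1)^2}{\varepsilon}+\int_b^{\max(x,b)}\log\Big(1+\frac{(h-1)^2}{\varepsilon^2}\Big)dh.$$

\noindent{\it Step 3.} For $y\ge0$ we have $\log(1+y^2)\le2\log(1+y)\le2y$, so $\psi(x)\le(x-1)^2/\varepsilon$. Moreover,
$$a-1=\frac1n\sum_{t=1}^n(g_t-1)+\frac1n\sum_{t=1}^n(\xi_t-1)g_t,$$
and the $\xi_t$ are independent of the $g_t$. It follows that $E\lambda((a-1)^2)=S_n(W)$, whence
\begin{equation}\label{Kchi}
K(p)\le\frac{3p}{1-p}\,S_n(W).
\end{equation}
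Suppose next that $p\ge1/4$, that is, $\varepsilon\le1$. On $[0,1]$ we have $\varepsilon\psi(x)=(x-1)^2\le2\phi(x)$. On $]1,b[$ we have $\varepsilon\psi'(x)=2(x-1)\le3\log x$. For $x>b$, concavity of the logarithm gives $\varepsilon\psi'(x)\le2\varepsilon\log(1+(x-1)/\varepsilon)\le2\log x$. As $\phi'=\log$, we conclude that $\varepsilon\psi\le3\phi$. For $W=\mathcal Z$ this yields
\begin{equation}\label{Kent}
K(p)\le\frac{9p}{1-p}\,I_n,\qquad p\ge1/4.
\end{equation}

\noindent{\it Step 4: proof of a).} Let $W=\mathcal Z$. Given that $N_p$ has $j$ points, these points, listed in random order, have law $Q_{n,j}$. Under $\Poi_{p\lambda}$ the corresponding law is $\mu^j$. By the chain rule, $K(p)\ge E(H_{n,\beta})$, where $\beta$ is binomial with parameters $n$ and $p$.

Extend $j\mapsto H_{n,j}$ to $[0,n]$ by linear interpolation. This function is convex and vanishes at $0$, by Lemma \ref{convex}, so $H_{n,np}\le K(p)$. With $p=k/n$, (\ref{Kchi}) gives the bound involving $S_n$, and (\ref{Kent}) gives the bound involving $I_n$ when $k\ge n/4$. If $k<n/4$, convexity gives $H_{n,k}\le(4k/n)K(1/4)\le12kI_n/n$.

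\noindent{\it Step 5: proof of b).} Let $p=k/n$. By Pinsker's inequality and (\ref{Kchi}), the distance between the law of $N_p$ and $\Poi_{p\lambda}$ is at most the first term of the stated bound.

Suppose that $j$ observations lie in $W$. The indicators of their belonging to the subsample are $j$ draws without replacement from an urn with $k$ ones and $n-k$ zeros. For $N_p$ the draws are made with replacement. For an urn with two colours, these laws are at distance at most $2j/n$ (\cite{DF}, Theorem 4). Averaging over the data gives the third term.

Finally, $P_k^W$ and $\Poi_{p\lambda}$ agree conditionally on the number of points. The binomial law with parameters $k$ and $\mu(W)$ is within $\mu(W)$ of the Poisson law with the same mean (Barbour and Hall (\cite{BaH})). This gives the second term.\qed

\subsubsection{Proof of Theorem \ref{finetti}}

We combine Theorem \ref{main} with the conditioning argument used by Berta et al.\ (\cite{BGK}). Assume that $M_n<+\infty$, and let $U_i$, $\nu_j$ and $d_j$ be as in Lemma \ref{convex}. Put $m=\lfloor n/3\rfloor\ge n/5$. Since $(d_j)$ is nonnegative and nondecreasing,
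$$d_m\le\frac{H_{n,2m}}m\le\frac{2M_n}{n-2m}\le\frac{6M_n}n.$$
Let $\ell=\lfloor m/k\rfloor\ge n/(10k)$. Some $j\in\{0,k,\dots,(\ell-1)k\}$ satisfies $d_{j+k}-d_j\le d_m/\ell$.

Given $U_1,\dots,U_j$, each of $U_{j+1},\dots,U_{j+k}$ has law $\nu_j$. The expected relative entropy of their joint conditional law with respect to $\nu_j^k$ is therefore
$$H_{n,j+k}-H_{n,j}-k\,d_j\le k(d_{j+k}-d_j)\le60k^2M_n/n^2.$$
Their unconditional law is $Q_{n,k}$, so joint convexity of relative entropy gives the first assertion with $\nu=\nu_j$. The second follows from $d_j\le d_m$.\qed

\subsubsection{Proof of Theorem \ref{transfer}}

By Theorem \ref{main}, $H_{n,k}\le CM_n$ for large $n$.

\noindent a) For $\mu$-almost every $z$, the sequence $(\xi_tg_t(z))$ is stationary and ergodic with mean $1$. Hence $a=n^{-1}\sum_t\xi_tg_t$ tends to $1$ almost everywhere for $P\otimes\mu$. By convexity, $0\le\phi(a)\le n^{-1}\sum_t\phi(\xi_tg_t)$. Under $P\otimes\mu$ the summands are identically distributed, and they are integrable by (A3) and (\ref{gt}). So the variables $\phi(a)$ are uniformly integrable, and $I_n=o(n)$. The second assertion follows from (\ref{fano}).

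\noindent b) Take $r=A(r_n+\sqrt{(1+M_n)/n}\,)$. For large $A$, we have $-\log\mu^k(L_n>r)\ge cA^2(1+M_n)/2$. By (\ref{fano}), $Q_{n,k}(L_n>r)\le C/A^2$.

\noindent c) We use (A4) for $n$ and for $1$, together with (\ref{gt}) and $\inf_\Delta f>0$. For every Borel set $\Delta'\subset\Delta$, this gives
\begin{equation}\label{Swin}
S_n\big(\Delta'\times[0,+\infty[\,\big)\le\int_{\Delta'}\Big(\frac Cf+f\Big)dx\le C\,P(X_1\in\Delta').
\end{equation}
If $\mu\{\partial\}>0$, then $g_t(\partial)$ is bounded and
$$\sum_{t=1}^n(g_t(\partial)-1)=-\frac1{\mu\{\partial\}}\int_\Delta\sum_{t=1}^n\big(f^{\F_{t-1}}-f\big)\,dx.$$
The latter has $L^2$ norm $O(\sqrt n)$ by Minkowski's inequality. So $S_n$ and $H_{n,k}$ are bounded, and (\ref{fano}) gives the implication for $B_n$. The statement on $o_P$ is a special case. So is the statement on $O_P$, because $L_n=O_P(r_n)$ means that $P(L_n>A_nr_n)\to0$ for every $A_n\to+\infty$.\qed

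\subsubsection{Proof of Theorem \ref{local}}

Part a) follows from Theorem \ref{main} b) and (\ref{Swin}).

For b), split the sample at random into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For either size $k$, Jensen's inequality gives $E\sup_\varphi|\sum_{t\le k}\varphi(Z_t^*)|\le\rho_n$. By Theorem \ref{transfer} c), the corresponding supremum for each part is $O_P(\rho_n)$. It remains to add the two bounds.\qed

\subsubsection{Proof of Theorem \ref{sharp}}

In a) and b) the $Y_t$ are i.i.d.\ and independent of everything else.

\noindent a) Let $f$ be the symmetric triangular density on $[1,5]$ and let $\Delta=[2,4]$. Put $v(x)=\frac12\sin(\pi(x-3))$ on $\Delta$, and $v=0$ elsewhere. Given $R_{t-1}\in\Z$, draw $X_t$ from the density $f\cdot(1-v\sgn R_{t-1})$, and set $R_t=R_{t-1}+\sgn v(X_t)$.

Then $(R_t)$ is an irreducible birth and death chain with drift $-\beta\sgn R_{t-1}$, where $\beta=\int f|v|>0$. Its invariant law is symmetric and has geometric tails. In the stationary version, $(X_t)$ is ergodic with marginal density $f$. Also, $R_t=\lim_m m^{-1}\sum_{j\le m}(R_t-R_{t-j})$ is $\F_t$-measurable, so the density used to draw $X_t$ is $f^{\F_{t-1}}$. Since $R_n-R_0+\beta\sum_{t\le n}\sgn R_{t-1}$ is a martingale with bounded increments, (A4) holds.

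Given the data, the sum of $\sgn v$ over the subsample has mean $(k/n)(R_n-R_0)$ and variance at most $2(n-k)$. It is thus $o_P(\sqrt n)$ if $k/n\to1$. Under $\mu^k$ the same sum, divided by $\sqrt n$, has a nondegenerate normal limit. This proves a).

\noindent b) Let $(J_t)$ be i.i.d.\ on $\{1,2,\dots\}$, with probabilities $\pi_j$ proportional to $j^{-1/\gamma}$. To each $j$ attach a switch $\sigma_j(t)\in\{0,1\}$, which changes state exactly when $J_t=j$. In the stationary version the switches at a given time are independent and uniform. Let $(T_t)$ be an independent i.i.d.\ sequence with the symmetric triangular density on $[0,1]$, and put
$$X_t=2J_t+\sigma_{J_t}(t-1)+T_t.$$
Successive visits to the cell $[2j,2j+2[$ thus alternate between its two halves.

For every $m$, the process $((\sigma_j(t))_{j\le m},J_t,T_t)$ is ergodic, because the first $m$ switches form an irreducible finite chain. These processes generate the whole system, which is therefore ergodic. Every cell has been visited in the past, so $\F_{t-1}$ determines the switches at time $t-1$. Hence $f^{\F_{t-1}}$ equals $2f$ on one half of each cell and $0$ on the other. On cell $j$, the sequence $g_t-1=\pm1$ has autocorrelation $(1-2\pi_j)^{|s|}$ at lag $s$. Consequently
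$$S_n\le2+\sum_j\pi_j\min(n,C/\pi_j)=O(n^\gamma).$$

Write $k=\theta^2n^{1-\gamma/2}$, so that $\theta\to+\infty$, and put $m=\lceil(n\theta)^\gamma\rceil$. Consider only the cells $j\in\,]m,2m]$. Let $A$ be the number of pairs of sample points lying in the same cell, and $A'$ the number lying in the same half-cell.

For an i.i.d.\ sample and disjoint sets with probabilities $q_i$, a count of this type has mean $\ell=\binom k2\sum q_i^2$ and variance at most
\begin{equation}\label{coll}
\ell+k(k-1)(k-2)\sum q_i^3\le\ell+(2\ell)^{3/2}.
\end{equation}
Under $Q_{n,k}$ the cell labels are i.i.d., and $L=EA$ is of order $k^2m^{1-2/\gamma}$, that is, of order $\theta^{2+\gamma}$. By (\ref{coll}), $A/L\to1$ in probability. Two visits to the same half-cell are separated by a third visit to the cell, so $EA'\le n\pi_mL\le CL/\theta$. Hence the event $B=\{A\ge L/2,\ A'\le L\theta^{-1/2}\}$ has $Q_{n,k}$-probability tending to $1$.

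Under any i.i.d.\ law, on the other hand, $\ell'=EA'$ is at least $EA/2$. If $\ell'\le L\theta^{-1/4}$, Markov's inequality gives $P(B)\le4\theta^{-1/4}$. Otherwise, for large $n$, (\ref{coll}) gives $P(B)\le P(A'\le\ell'/2)\le C(L\theta^{-1/4})^{-1/2}$. Thus $P(B)\to0$ uniformly over i.i.d.\ laws, and hence over their mixtures.

\noindent c) Let $p\ge1/2$, $q=1-p$, $m=\lceil1/q\rceil$, $k=\lfloor pn\rfloor$ and $\ell=\lceil100\sqrt{qn/m}\,\rceil$. Let $\mu$ give mass $1/2$ to $0$ and mass $1/(2m)$ to each of $1,\dots,m$.

Take the first $n-m\ell$ observations i.i.d.\ from $\mu$. The last $m\ell$ are a function of these: we append fewer than $\ell$ copies of each $i\ge1$, so that its total count becomes a multiple of $\ell$, and we complete with zeros. Then $|\sum_t(g_t-1)|\le m\ell$, so
$$S_n\le\frac{m^2\ell^2}n+1+\frac{2m^2\ell}n,\qquad\limsup S_n\le2\cdot10^4+1.$$

Put $s=k\ell/n$. Call $i\ge1$ \emph{good} if its count in the subsample is within $s/16$ of $s\Z$, and let $B$ be the event that at least $m/2$ values are good. Given the data, this count has its mean in $s\Z$, and its variance is at most $1-k/n$ times the total count of $i$. By Chebyshev's inequality, each $i$ is good with probability at least $3/4$ for large $n$. Hence $Q_{n,k}(B)\ge1/2$.

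Under $\mu^k$, the $m$ centred counts divided by $\sqrt n$ converge to a Gaussian vector whose covariance matrix dominates $p/(4m)$ times the identity. This vector is the sum of i.i.d.\ $\mathcal N(0,p/(4m))$ coordinates and an independent vector, on which we condition. The ratio of $\lim s/\sqrt n$ to the standard deviation of these coordinates is $200\sqrt{pq}$. So, for $q$ small enough and whatever the position of the lattice, each coordinate is good with probability at most $1/5$, independently of the others. Thus $\limsup\mu^k(B)\le2^m5^{-m/2}$. By (\ref{fano}),
$$\liminf H_{n,k}\ge\frac m2\log\frac{\sqrt5}2-\log2,$$
which is at least $c/q$ for small $q$.\qed

\subsection{Auxiliary results}

The first lemma is the soft local time construction of Popov and Teixeira (\cite{PT}, Section 4).

\begin{lemma}\label{embed}
Under (A0), the sequence $(g_t,Z_t)_{t\le n}$ can be realized jointly with i.i.d.\ standard exponential variables $\xi_t$, independent of it, and with a Poisson process $\Pi$ on $\mathcal Z\times\,]0,+\infty[$ of intensity $n\mu(dz)\,dh$, in such a way that the following holds. Put $a=n^{-1}\sum_t\xi_tg_t$ and $\HH=\sigma\{(g_t,Z_t,\xi_t),\,t\le n\}$.
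\begin{enumerate}
\item[a)] Exactly $n$ points of $\Pi$ satisfy $h\le a(z)$. They are $\HH$-measurable, and their first coordinates are $Z_1,\dots,Z_n$.
\item[b)] Given $\HH$, the other points form a Poisson process of intensity $n\mu(dz)\,dh$ on $\{h>a(z)\}$.
\item[c)] For every measurable $\chi\ge0$,
$$E\sum_{(z,h)\in\Pi,\ h\le a(z)}\chi(z,h)=n\,E\int\!\!\int_0^{a(z)}\chi(z,h)\,dh\,\mu(dz).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We regard the $g_t$ as random elements of $L^1(\mu)$ and use jointly measurable versions. Start from $\Pi$ and $a_0=0$. At step $t$, use independent randomness to draw $g_t$ from its conditional law given $(g_s,Z_s)_{s<t}$. By induction, given $g_t$ and the previous steps, $\Pi$ is Poisson above the graph of $a_{t-1}$.

Send each point $(z,h)$ above this graph with $g_t(z)>0$ to the time $n(h-a_{t-1}(z))/g_t(z)$, with mark $z$. The result is a unit rate Poisson process with i.i.d.\ marks of law $g_t\mu$. Let $\xi_t$ be its first arrival time and $Z_t$ the corresponding mark, and put $a_t=a_{t-1}+\xi_tg_t/n$. Conditionally, $\xi_t$ and $Z_t$ are independent and have the required laws. The only new point is $(Z_t,a_t(Z_t))$. By the strong Markov property, $\Pi$ is again conditionally Poisson above the graph of $a_t$. This proves a) and b).

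Given $g_t$ and the previous steps, both $\chi(Z_t,a_t(Z_t))$ and $n\int\!\int_{a_{t-1}}^{a_t}\chi\,dh\,d\mu$ have expectation
$$\int_0^\infty e^{-s}\int\chi\big(z,a_{t-1}(z)+sg_t(z)/n\big)\,g_t(z)\,\mu(dz)\,ds.$$
Summing over $t$ gives c).
\end{proof}

\begin{lemma}\label{kernel}
For $\varepsilon>0$, real numbers $\alpha_1,\dots,\alpha_r$ and $\delta,u_1,\dots,u_r\in L^2(\lambda)$,
$$\Big(\sum_i\alpha_ie^{\lambda(\delta u_i)}\Big)^2\le e^{\lambda(\delta^2)/\varepsilon}\sum_{i,j}\alpha_i\alpha_je^{\varepsilon\lambda(u_iu_j)}.$$
\end{lemma}

\begin{proof}
The kernel $(u,v)\mapsto e^{\varepsilon\lambda(uv)}$ is a power series with positive coefficients in an inner product, so it is positive semidefinite. The claim is the Cauchy--Schwarz inequality for this kernel, applied to the point $\delta/\varepsilon$ and to the combination of the points $u_i$ with coefficients $\alpha_i$.
\end{proof}

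\begin{lemma}\label{convex}
Let $U_i=Z_{\tau(i)}$. For $0\le j<n$, let $\nu_j$ be the conditional law of $U_{j+1}$ given $U_1,\dots,U_j$, and put $d_j=E\,H(\nu_j\,|\,\mu)$. Then $H_{n,k}=\sum_{j<k}d_j$, and $(d_j)$ is nondecreasing.
\end{lemma}

\begin{proof}
The identity is the chain rule for relative entropy. By exchangeability, $\nu_j$ is also the conditional law of $U_n$ given $U_1,\dots,U_j$. So $(\nu_j)$ is a martingale, and the monotonicity follows from the convexity of $H(\cdot\,|\,\mu)$.
\end{proof}

\end{document}
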